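# LOCATING A JUMP IN A SMOOTH CURVE EFFICIENTLY WHEN THE ERROR DISTRIBUTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is constructed for the position of a single jump, of size $d$, in an otherwise Lipschitz regression curve with independent and identically distributed errors. Let $H(d)$ be the squared Hellinger distance between the unknown error distribution and its translate by $d$. For regular or random design the estimator converges at rate $\{nH(d)\}^{-1}$. It estimates the index of the jump among the design points with, asymptotically, the minimax mean squared error available when the error distribution, the trend and $d$ are all known. For fixed $d$, nothing is assumed about the error distribution. For $d\to0$ the results hold under a power-type condition on $H$ and a mild tail condition, both satisfied by uniform and gamma densities and by all densities with finite Fisher information. They require $n|d|H(d)/\log n$ to exceed a power of a tuning parameter, which may diverge arbitrarily slowly. For these densities no estimator is uniformly consistent if $n|d|H(d)$ is bounded, and for Normal errors the logarithm is also necessary. The construction involves an exhaustive search, and its purpose is theoretical.

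*Key words and phrases:* Adaptive estimation, change point, diagnostic, Hellinger distance, minimax risk, nonparametric regression, non-regular errors, Pitman estimator.

## 1. Introduction

A jump in a regression curve can be located far more accurately than the curve itself can be estimated. Gijbels, Hall and Kneip (1999, Theorem 2.2) showed that a kernel diagnostic followed by local least squares locates a jump of fixed size with error $O_p(n^{-1})$. They assumed that the curve has a bounded derivative on each side of the jump, and that the errors have zero mean and a finite moment of order greater than two. Loader (1996) and Müller and Song (1997) obtained the same rate for regular design. Müller and Song also allowed the jump size $d$ to tend to zero, and found the rate $(nd^2)^{-1}$.

The power of $n$ cannot be improved, but three questions remain. How small a jump can be located? How does the attainable accuracy depend on the error distribution? And what is the price of not knowing that distribution, or the smooth part of the curve? We answer them for one jump in a Lipschitz curve, in terms of the squared Hellinger distance $H(d)$ between the error distribution and its translate by $d$.

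Our estimator has error $O_p[\{nH(d)\}^{-1}]$. For the index of the jump it attains asymptotically the minimax mean squared error of the problem in which everything but that index is known. When $d$ is fixed this holds for every error distribution, whether discrete, singular or without moments. When $d\to0$ it holds for the densities described in condition $(C_3)$ below, provided that $n|d|H(d)/\log n$ diverges and the tuning parameter diverges slowly enough. For such densities consistency is impossible if $n|d|H(d)$ is bounded.

The gain is not confined to constants. With uniform or exponential errors the rate $(nd^2)^{-1}$ improves to $(n|d|)^{-1}$, and jumps almost as small as $n^{-1/2}$ can be located, whereas Normal errors require $|d|$ to exceed $n^{-1/3}$. The estimator is not told which case applies.

The difficulty is that near the threshold only about $(\log n)/H(d)$ observations are taken before the trend has moved as far as the jump. That is barely enough to apply a good test, and in general too few to find one. We therefore learn the likelihood ratio from the whole curve, by shifting observations artificially and fitting a separate level to each short stretch. For a Lipschitz trend, the number of parameters needed for the likelihood ratio is of no larger order than the number of stretches. Learning it then costs no more than scanning for the jump.

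The closest earlier result is that of Ritov (1990), who estimated efficiently the change point between two independent and identically distributed samples with unknown distributions. His distributions approach one another along a regular parametric family, and there is no trend. In the same two-sample setting Dümbgen (1991) obtained rates without moment conditions. Hore and Ramdas (2026a, b) give distribution-free confidence sets based on a known or separately estimated likelihood ratio; when it is known, the length is of the order of the inverse Jeffreys divergence. Mukherjee et al. (2021) study Huber criteria for step functions with heavy-tailed errors. Small jumps are treated by Spokoiny (1998), Wu and Zhou (2019) and, for step functions, Verzelen et al. (2023), in each case through the ratio of $d$ to a noise level. Adaptation to the Hellinger rate has been studied for a location parameter, under symmetry and shape constraints, by Compton and Valiant (2025) and Wang and Gao (2026). We know of no earlier result giving the Hellinger rate, or the efficient constant, for a jump in an unknown smooth curve with an unknown and possibly non-regular error distribution.

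Several ingredients are borrowed. The use of a diagnostic followed by a local refinement is that of Gijbels et al. (1999). The variational criterion for a likelihood ratio is of the type studied by Nguyen et al. (2010), and smoothing of an unknown error density goes back at least to Stone (1975). Bounded versions of root likelihood ratios underlie the $\rho$-estimators of Baraud et al. (2017) and Baraud and Birgé (2018), which also fit a regression function and an error density jointly. Our treatment of posterior means follows the approach of Ibragimov and Has'minskii (1981).

The estimator and its properties are described in Section 2, and proofs are in Section 3.

## 2. Methodology

### 2.1 *Introduction and summary*

The data satisfy

$$Y_i=g(X_i)+\epsilon_i,\quad 1\le i\le n,\qquad g(x)=g_0(x)+d\,I(x>x_0),\tag{2.1}$$

where $0\le X_1\le\dots\le X_n\le1$, $d\neq0$, and the errors are independent with common distribution $P$. The model of Gijbels et al. (1999) is of this form with $g_0$ Lipschitz. Put

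$$\tau=\#\{i:X_i\le x_0\},\qquad t_i=g_0(X_i),\qquad \mu_i=g(X_i)=t_i+d\,I(i>\tau).$$

Given the design and $g_0$, the data depend on $x_0$ only through $\tau$. Exact constants will therefore be stated for $\tau$.

Write $\mathcal H(Q,Q')=1-\int(dQ\,dQ')^{1/2}$ for squared Hellinger distance, and $P_u$ for the distribution of $\epsilon_1+u$. Define

$$H(u)=\mathcal H(P,P_u),\qquad \Omega(u)=\sup_{|v|\le|u|}H(v),\qquad H=H(d).$$

No probability distribution is invariant under a nonzero translation, so $0<H\le1$.

Subsection 2.2 describes the diagnostic and Subsection 2.3 the final estimator. Theorems are stated in Subsection 2.4, and examples and limitations are discussed in Subsection 2.5.

### 2.2 *Diagnostic*

The method has one tuning parameter, an integer $\lambda\ge8$. Draw $\omega$ uniformly from $\{1,\dots,\lambda\}$, independently of the data. For $l=1,2$ let $S_l$ be the set of integers congruent to $\omega+l$ modulo $\lambda$, and put $S=S_1\cup S_2$. The diagnostic uses only observations with indices in $S$. Let $\mathcal G$ be the set of integer multiples of $n^{-2}$. Ties below are broken by any fixed rule.

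A *bandwidth* is a number $h\in\{1,\frac12,\frac14,\dots\}$ with $nh\ge\lambda^{22}\log n$. It measures smoothing in the $Y$ direction. With it we associate

$$m=\lfloor nh\lambda^{-17}\rfloor,\qquad N=\lfloor n/(\lambda m)\rfloor,\qquad r=h\lambda^{-5},\qquad \pi_h=\lambda^4m^{-1}\log n,$$

the cells $I_k=[kh,(k+1)h)$, and the blocks $\mathcal J_j=\{(j-1)\lambda m+1,\dots,j\lambda m\}$ for $1\le j\le N$. Each block contains $m$ elements of $S_1$ and $m$ of $S_2$.

Let $\Phi_h$ be the finite class of functions $\phi$ that are constant on cells, take values in $\mathcal G\cap[\lambda^{-1},\lambda]$, and equal 1 except on at most $\lambda/h$ cells $I_k$, all with $|k|\le n^4$. With $U$ uniform on $[0,1]$, define

$$a_\phi(y)=1-E\,\phi(y+hU),\qquad b_\phi(y)=1-E\{1/\phi(y+hU)\}.$$

For each bandwidth $h$ and each trial jump size $e\in\mathcal G\cap[-\lambda,\lambda]$, let $\hat\phi_{h,e}$ maximize

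$$\sum_{j=1}^N\ \max_{c\in\mathcal G,\,|c|\le2\lambda}\ \sum_{i\in\mathcal J_j\cap S_1}\{a_\phi(Y_i-c)+b_\phi(Y_i-c+e)\}\tag{2.2}$$

over $\Phi_h$. This function estimates a translate of the square root of the likelihood ratio for a jump of size $e$.

Next let $\bar a_j(y)$ and $\bar b_j(y)$ be the averages of $a_\phi(Y_i+y)$ and $b_\phi(Y_i+y)$ over $i\in\mathcal J_j\cap S_2$, with $\phi=\hat\phi_{h,e}$. The diagnostic is

$$D(h,e,c,j)=\min_{|u|\le r}\bar a_{j-1}(u-c)+\min_{|u|\le r}\bar b_{j+1}(u-c)-3\pi_h.\tag{2.3}$$

It is maximized over $h$, $e$, $c\in\mathcal G\cap[-5\lambda,5\lambda]$ and $3\le j\le N-2$. The minima over $u$ prevent the trend from being mistaken for a jump.

### 2.3 *Refinement of the diagnostic*

Let $(h,e,c,j)$ maximize (2.3), and put $\phi=\hat\phi_{h,e}$ and $\mathcal W=\mathcal J_{j-2}\cup\dots\cup\mathcal J_{j+2}$. Define

$$A=1-\bar a_{j-2}(-c)+\pi_h,\qquad B=1-\bar b_{j+2}(-c)+\pi_h,\qquad \psi(y)=(B/A)^{1/2}\{1-a_\phi(y-c)\}.$$

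We treat $\psi^2$ as a likelihood ratio and compute a posterior mean from the remaining observations:

$$L_k=\prod_{i\in\mathcal W\setminus S,\ i>k}\psi(Y_i)^2,\qquad \hat\tau=\sum_{k\in\mathcal W}kL_k\Big/\sum_{k\in\mathcal W}L_k.\tag{2.4}$$

Finally, $\hat x_0=X_k$, where $k$ is the integer nearest to $\hat\tau$.

### 2.4 *Theoretical results*

We first define the benchmark. Let $Z_i$, for integers $i$, be independent with distribution $P$ for $i\le0$ and $P_d$ for $i>0$. Let $p$ and $q$ be the densities of $P$ and $P_d$ with respect to $P+P_d$. Put $V_0=1$,

$$V_k=\prod_{i=k+1}^{0}(q/p)^{1/2}(Z_i)\quad(k<0),\qquad V_k=\prod_{i=1}^{k}(p/q)^{1/2}(Z_i)\quad(k>0),$$

$$\xi=\sum_k kV_k^2\Big/\sum_kV_k^2,\qquad R=R(P,d)=E(\xi^2).$$

Thus $\xi$ is the error of Pitman's estimator of $\tau$ when $P$, $d$ and the trend are known and the sample is infinite in both directions.

The first theorem is a finite-sample result for fixed design. We assume that $|d|\le\lambda$, that $n/\lambda\le\tau\le n-n/\lambda$, and that for all $i$ and $j$,

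$$|t_i|\le\lambda,\qquad |t_i-t_j|\le\lambda(|i-j|+\log n)/n.$$

These conditions will be called $(C_1)$.

We also need most of the Hellinger distance to survive smoothing and grouping. With $U$ independent of $\epsilon_1$, let $p_k$ and $q_k$ be the probabilities that $\epsilon_1+hU$ and $\epsilon_1+d+hU$ lie in $I_k$. Define

$$H_h=\tfrac12\max_{\mathcal K}\sum_{k\in\mathcal K}(p_k^{1/2}-q_k^{1/2})^2,$$

the maximum being over sets $\mathcal K$ of at most $\lambda/h$ integers in $[-n^4,n^4]$. Then $H_h\le H$. Condition $(C_2)$, with parameter $\eta\ge0$, is that $\Omega(d)\le\lambda H$ and that some bandwidth $h_*\le|d|$ satisfies

$$H_{h_*}\ge(1-\eta)H,\qquad nh_*H\ge\lambda^{22}\log n.$$

THEOREM 2.1. *There are absolute constants $\kappa_0,c_0,C>0$ with the following property. Assume $(C_1)$ and $(C_2)$, and suppose that $\kappa=\eta+\lambda^{-1/2}\le\kappa_0$. Then:*

(a) *for all $x>0$, $\ \Pr(H|\hat\tau-\tau|>x)\le Ce^{-c_0x}+2n^{-4}$;*

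(b) *a copy of $\xi$ can be constructed so that $H^2E(\hat\tau-\tau-\xi)^2\le C\kappa^{c_0}$, and*

$$H^2\,|E(\hat\tau-\tau)^2-R|\le C\kappa^{c_0}.$$

For a fixed jump, $(C_2)$ turns out to place no restriction on $P$. For small jumps we use the following condition, called $(C_3)$. The distribution $P$ has a density $f$; for some $A_0,\gamma>0$,

$$H(u)\le A_0(u/v)^\gamma H(v)\quad\text{whenever }0<u\le v\le1;\tag{2.5}$$

and for some $T>0$, on each of $(-\infty,-T]$ and $[T,\infty)$, either $f$ is monotone or $f^{1/2}$ is locally absolutely continuous with square-integrable derivative. Inequality (2.5) holds if, as $u\downarrow0$, $H(u)$ is of the exact order of a positive power of $u$ times any power of $|\log u|$.

The main result is the following.

THEOREM 2.2. *In model (2.1), let $g_0$ be Lipschitz and $x_0\in(0,1)$. Let the design be either regularly spaced, or the ordered values of a random sample that is independent of the errors and has a density bounded away from zero on $[0,1]$. Suppose that either*

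(i) *$d\ne0$ is fixed and $P$ is arbitrary, or*

(ii) *$d=d_n$, with $0<|d_n|\le1$, and $P$ satisfies $(C_3)$.*

*Assume also that*

$$n|d|H(d)\ge\lambda^{24}\log n.\tag{2.6}$$

*If $\lambda$ is a sufficiently large constant, or if $\lambda=\lambda_n\to\infty$, then*

$$\hat x_0-x_0=O_p[\{nH(d)\}^{-1}].$$

*If $\lambda\to\infty$ then, with expectation taken conditionally on the design,*

$$H(d)^2\,\{E(\hat\tau-\tau)^2-R(P,d)\}\to0\quad\text{in probability.}$$

The constant value of $\lambda$ may depend on $P$, $g_0$, $x_0$, the design density and, in case (i), $d$. A divergent $\lambda$ needs no such information. In case (i), for instance, (2.6) holds for all large $n$ if $\lambda$ is of order $\log n$. This gives the conclusion of Theorem 2.2 of Gijbels et al. (1999), for a different estimator, with every assumption on the error distribution removed.

The last theorem shows that the rate and the constant cannot be improved, and that (2.6) is close to necessary. Its proof uses standard arguments. Let $\mathcal M(d)$ be the class of curves (2.1) for which $x_0\in[\frac14,\frac34]$ and $g_0$ is bounded by 1 and has Lipschitz constant at most 1.

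THEOREM 2.3. *The estimators $\tilde\tau$ and $\tilde x$ below may depend on $P$ and $d$, and $C$ is an absolute constant.*

(a) *Fix the $t_i$, and let $\mathcal T$ be a set of $K$ consecutive integers in $[1,n-1]$. Every estimator $\tilde\tau$, even one depending on the $t_i$, satisfies*

$$K^{-1}\sum_{\tau\in\mathcal T}H^2E_\tau(\tilde\tau-\tau)^2\ge H^2R-C(KH)^{-1/2}.$$

*Moreover, $\frac1{16}(1-H)^{2\lceil1/H\rceil}\le H^2R\le C$.*

(b) *If $X_i=i/n$ and $|d|\le\frac14$, every estimator $\tilde x$ satisfies*

$$\sup_{\mathcal M(d)}\Pr(|\tilde x-x_0|\ge\tfrac14)\ge\tfrac14\{1-\Omega(d)\}^{4n|d|+4}.$$

(c) *If $X_i=i/n$, the errors are standard Normal and $n|d|^3\le\frac14\log n$, every estimator $\tilde x$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal M(d)}\Pr(|\tilde x-x_0|\ge\tfrac18)\ge\tfrac12.$$

In the setting of Theorem 2.2 with $\lambda\to\infty$, let $x_0$ range over a fixed compact subinterval of $(0,1)$ of positive length. The bounds of Theorem 2.1 are uniform over this range, and $KH\to\infty$. By part (a), the maximum risk of $\hat\tau$ and the minimax risk with known $P$, $d$ and $g_0$ therefore both equal $R+o_p(H^{-2})$. Their ratio tends to 1 whenever $H$ is bounded away from 1.

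Under $(C_3)$ we have $\Omega(d)\le A_0H(d)$. Part (b) then excludes uniform consistency when $d\to0$ and $n|d|H(d)$ is bounded. Part (c) shows that the logarithm in (2.6) cannot be removed in general.

### 2.5 *Examples and limitations*

Each distribution in Table 1 satisfies $(C_3)$. The orders of $H(d)$ are classical; see Ibragimov and Has'minskii (1981).

Table 1. Orders of magnitude as $d\to0$, for fixed large $\lambda$.

| Error distribution | $H(d)$ | Smallest jump allowed by (2.6) | Error of $\hat x_0$ |
|---|---|---|---|
| Finite Fisher information (Normal, Laplace, Cauchy) | $d^2$ | $(n^{-1}\log n)^{1/3}$ | $(nd^2)^{-1}$ |
| Uniform, exponential, Pareto | $\lvert d\rvert$ | $(n^{-1}\log n)^{1/2}$ | $(n\lvert d\rvert)^{-1}$ |
| Gamma with shape $\gamma<2$ | $\lvert d\rvert^\gamma$ | $(n^{-1}\log n)^{1/(1+\gamma)}$ | $(n\lvert d\rvert^\gamma)^{-1}$ |

Averaging in (2.4), rather than maximizing, matters even for Normal errors. In the Brownian limit for small jumps, maximum likelihood has normalized mean squared error 26, against about 19.2 for the posterior mean (Ibragimov and Has'minskii (1981); Rubin and Song (1995)).

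Some condition like $(C_2)$ is needed if $P$ may depend on $n$. Let $P$ be the empirical distribution of $n^3$ independent standard Normal variables. For given $d$, almost surely $H(d)=1$ and $R=0$. Yet after averaging over $P$, the law of the $n$ errors is within total variation distance $n^{-1}$ of that of a Normal sample. So no estimator attains the benchmark for all such $P$.

The results concern one jump and a Lipschitz trend. For non-Normal errors a logarithmic factor separates (2.6) from Theorem 2.3(b). The powers of $\lambda$ were chosen to simplify the proofs, and we have no fast algorithm for (2.2), so no claim is made about practical performance.

## 3. Technical arguments

Except in Subsection 3.3, $C$ and $c_0$ denote positive absolute constants that may change from line to line. Recall that $\mathcal H^{1/2}$ is a metric, that $\mathcal H$ is jointly convex and is not increased by smoothing or grouping, and that $1-\mathcal H$ is multiplicative over product measures. In particular,

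$$H(ku)\le k^2H(u)\quad\text{for integers }k.\tag{3.1}$$

For numbers $p,q\ge0$ and $\phi>0$,

$$p(1-\phi)+q(1-\phi^{-1})=(p^{1/2}-q^{1/2})^2-\{(p\phi)^{1/2}-(q/\phi)^{1/2}\}^2.\tag{3.2}$$

If $\phi$ equals $(q/p)^{1/2}$ truncated to $[M^{-1},M]$, the right-hand side is at least $(1-M^{-1})(p^{1/2}-q^{1/2})^2$. Throughout, $\rho=1-H$.

### 3.1 *A lemma on posterior means*

Let $Z_i$, $V_k$ and $\xi$ be as in Subsection 2.4. Let $\ell\ge1/H$ be an integer, and let $\mathcal V$ be an interval of integers, possibly infinite, containing $[-\ell,\ell]$. For $i\in\mathcal V$ let $\varphi_i$ be a function with values in $[0,\infty]$ such that

$$\int\varphi_i\,dP\le\rho_i,\qquad\int\varphi_i^{-1}\,dP_d\le\rho_i,\qquad\rho\le\rho_i\le1.$$

Suppose that $\rho_i\le1-\frac23H$ outside a set $S'$, and that $S'$ has at most $2+k/4$ elements among any $k$ consecutive integers.

For $k\in\mathcal V$, define $W_k$ as $V_k$ was defined, with $\varphi_i$ in place of $(q/p)^{1/2}$. Put $W_k=0$ for $k\notin\mathcal V$, and

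$$\zeta=\sum_kkW_k^2\Big/\sum_kW_k^2,\qquad\Delta=\sum_{i\in\mathcal V}(\rho_i-\rho)e^{-H|i|/4}.$$

The variable $\xi$ is the special case $\varphi_i=(q/p)^{1/2}$, $\rho_i=\rho$, $\mathcal V=\mathbb Z$.

LEMMA 3.1. *We have $\Pr(H|\zeta|>x)\le Ce^{-c_0x}$ for all $x>0$, and*

$$H^2E(\zeta-\xi)^2\le C(\Delta+e^{-\ell H})^{c_0}.$$

PROOF. Let $\langle k\rangle$ be the set of $|k|$ indices in the product defining $W_k$. On each side of zero, $W_k\exp\{\frac23H\,\#(\langle k\rangle\setminus S')\}$ is a nonnegative supermartingale in $|k|$, starting from 1. The exponent is at least $\frac12H|k|-\frac43$. Hence, with $M=\sup_kW_ke^{H|k|/2}$ and $\varpi_k=\prod_{i\in\langle k\rangle}\rho_i$,

$$\Pr(M>z)\le8/z,\qquad\varpi_k\le4e^{-H|k|/2}.\tag{3.3}$$

Next we bound $\Sigma=H\sum_kW_k^2$ from below. Let $0<y\le1$ and $0\le k\le y/H$. If the $k$ variables in $W_{-k}$ had distribution $P_d$, Markov's inequality applied to $1/W_{-k}$ would give the event $\{W_{-k}<y\}$ probability at most $y$. Since $\mathcal H(P^k,P_d^k)\le kH\le y$, its true probability is at most $\{y^{1/2}+(2y)^{1/2}\}^2\le6y$.

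There are at least $y/H$ such integers $k$. With probability at least $1-12y$, half of them or more have $W_{-k}\ge y$, and then $\Sigma\ge y^3/2$. Thus

$$\Pr(\Sigma^{-1}>z)\le Cz^{-1/3}.\tag{3.4}$$

By Jensen's inequality,

$$e^{H|\zeta|/2}\le\Sigma^{-1}H\sum_kW_k^2e^{H|k|/2}\le CM^2/\Sigma.$$

The first assertion follows from (3.3) and (3.4).

For $k\in\mathcal V$ we have $EW_k\le\varpi_k$ and $EV_k=\rho^{|k|}$. A change of measure gives $E(V_k^2/W_k)\le\varpi_k$, where $V_k=0$ almost surely on $\{W_k=0\}$ and $0/0=0$. Therefore

$$E\{(W_k-V_k)^2/W_k\}\le2(\varpi_k-\rho^{|k|})\le2\sum_{i\in\langle k\rangle}(\rho_i-\rho)\le2\Delta e^{H|k|/4}.$$

The Cauchy–Schwarz inequality and (3.3) give $E|W_k-V_k|\le C\Delta^{1/2}e^{-H|k|/8}$. For $k\notin\mathcal V$ we use $EV_k\le e^{-H|k|}$. So $\Xi=H\sum_k|W_k-V_k|$ satisfies $E\Xi\le C\delta$, where $\delta=\Delta^{1/2}+e^{-\ell H}$.

Let $M'$ and $\Sigma'$ be the versions of $M$ and $\Sigma$ for the sequence $V_k$. Suppose that $M$, $M'$, $1/\Sigma$ and $1/\Sigma'$ are all at most $z$, where $z\ge1$. Then

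$$|\Sigma-\Sigma'|\le2z\Xi,\qquad\Big|H^2\sum_kk(W_k^2-V_k^2)\Big|\le2z\Xi,\qquad\Big|H^2\sum_kkV_k^2\Big|\le Cz^2,$$

whence $H|\zeta-\xi|\le Cz^5\Xi$. If $\delta\le1$, the choice $z=\delta^{-1/10}$ yields

$$\Pr(H|\zeta-\xi|>\delta^{1/4})\le C\delta^{1/30}.$$

By the first assertion, $H\zeta$ and $H\xi$ have bounded fourth moments. Hence $H^2E(\zeta-\xi)^2\le C\delta^{1/60}$. The same moment bounds cover the case $\delta>1$. ∎

### 3.2 *Proof of Theorem* 2.1

We take $\kappa_0$ small, so that $\lambda$ exceeds any absolute constant required, and we condition on $\omega$ until Step 6. The definitions, $(C_1)$ and $(C_2)$ give

$$n^{-1}\le H/\lambda,\qquad\pi_{h_*}\le2H/\lambda,\qquad N\ge\lambda^{16}/h,\qquad n^{-2}\le r/2,$$

and

$$|t_i-t_{i'}|\le6h\lambda^{-15}\le r/2\quad\text{for }i,i'\text{ in five consecutive blocks.}\tag{3.5}$$

The functions $a_\phi$ and $b_\phi$ are bounded in absolute value by $\lambda$, and have Lipschitz constant at most $\lambda/h\le n$.

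**Step 1.** *Means and variances.* Fix $h$ and $\phi\in\Phi_h$, and let $Q_t$ be the distribution of $t+\epsilon_1+hU$. Define

$$\alpha(t)=Ea_\phi(t+\epsilon_1),\qquad\beta(t)=Eb_\phi(t+\epsilon_1),$$

$$\nu(t)=-\alpha(t)-\beta(t)=\int(\phi+\phi^{-1}-2)\,dQ_t\ge0.$$

Both $(1-\phi)^2$ and $(1-\phi^{-1})^2$ are at most $\lambda(\phi+\phi^{-1}-2)$. So their $Q_t$-integrals are at most $\lambda\nu(t)$. By Jensen's inequality, so are $Ea_\phi(t+\epsilon_1)^2$ and $Eb_\phi(t+\epsilon_1)^2$.

Put $\delta=\mathcal H(Q_s,Q_t)$. Since $\phi+\phi^{-1}-2\le\lambda$, the triangle and Cauchy–Schwarz inequalities give

$$|\nu(s)^{1/2}-\nu(t)^{1/2}|\le(2\lambda\delta)^{1/2},\qquad|\alpha(s)-\alpha(t)|\le(2\lambda\delta)^{1/2}\{\nu(s)^{1/2}+\nu(t)^{1/2}\},$$

and the same bound for $\beta$. Thus, for $0<\theta\le1$,

$$\nu(s)\le2\nu(t)+4\lambda\delta,\qquad\max\{|\alpha(s)-\alpha(t)|,|\beta(s)-\beta(t)|\}\le\theta\nu(t)+4\lambda\delta/\theta.\tag{3.6}$$

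Define

$$\Gamma(t)=2H-\alpha(t)-\beta(t+d),\qquad\nu^+(t)=\nu(t)+\nu(t+d).$$

Since $\mathcal H(Q_t,Q_{t+d})\le H$, identity (3.2) shows that $\Gamma\ge0$. Taking $\theta=\frac12$ in (3.6) gives $\alpha(t)+\beta(t+d)\le-\frac12\nu(t)+8\lambda H$, and the same with $\nu(t+d)$ on the right. Hence

$$\nu^+(t)\le32\lambda H+4\Gamma(t).\tag{3.7}$$

**Step 2.** *Effect of the trend.* Let $0\le u\le h$. The uniform distributions on $[0,h]$ and $[u,h+u]$ share a component of mass $1-u/h$, and their remaining components are translates of one another by $h$. By convexity,

$$\mathcal H(Q_t,Q_{t+u})\le(u/h)H(h).$$

Call $s$ and $t$ *close* in either of the following cases:

- $h=h_*$ and $|s-t|\le2r$;
- $r\le2|d|$ and $|s-t|\le6h\lambda^{-15}$.

In the first case $H(h)\le\lambda H$. In the second $h\le2\lambda^5|d|$, so $H(h)\le4\lambda^{11}H$ by (3.1) and $(C_2)$. In both, $\mathcal H(Q_s,Q_t)\le24\lambda^{-4}H$. Taking $\theta=\lambda^{-2}$ in (3.6), we obtain for close $s$ and $t$,

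$$|\alpha(s)-\alpha(t)|+|\beta(s)-\beta(t)|+\lambda^{-2}\nu(s)\le C\lambda^{-2}\nu(t)+CH/\lambda.\tag{3.8}$$

**Step 3.** *Learning the likelihood ratio.* We use Bernstein's inequality in the following form. Suppose $J$ independent variables are bounded in absolute value by $2\lambda$ and have average second moment at most $2\lambda v$. Then, with probability at least $1-2e^{-x}$, their average differs from its expectation by at most

$$(4\lambda vx/J)^{1/2}+3\lambda x/J\le\lambda^{-2}v+C\lambda^3x/J.\tag{3.9}$$

In this step $h=h_*$, and $e_*$ is the point of $\mathcal G$ nearest to $d$. For $\phi\in\Phi_h$ and $\mathbf c=(c_1,\dots,c_N)\in(\mathcal G\cap[-2\lambda,2\lambda])^N$, define

$$F(\phi,\mathbf c)=(Nm)^{-1}\sum_{j=1}^N\sum_{i\in\mathcal J_j\cap S_1}\{a_\phi(Y_i-c_j)+b_\phi(Y_i-c_j+d)\}.$$

Replacing $d$ by $e_*$ changes $F$ by at most $n^{-1}$. So $\hat\phi_{h_*,e_*}$, together with the levels $\hat{\mathbf c}$ that attain (2.2), maximizes $F$ to within $2/n$.

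We have $EF=2H-\bar\Gamma$, where $\bar\Gamma=\bar\Gamma(\phi,\mathbf c)$ is the corresponding average of $\Gamma(\mu_i-c_j)$. Each summand has second moment at most $2\lambda\nu^+(\mu_i-c_j)$. Because $\lambda/h\le N$, there are at most $\exp(CN\log n)$ pairs $(\phi,\mathbf c)$. Apply (3.9) with $J=Nm$ and $x=CN\log n$, and then (3.7). With probability at least $1-n^{-4}$, all pairs satisfy

$$|F-2H+\bar\Gamma|\le\tfrac12\bar\Gamma+CH/\lambda.\tag{3.10}$$

We now exhibit a pair with small $\bar\Gamma$. On the cells that attain $H_{h_*}$, let $\phi^*$ equal $(q_k/p_k)^{1/2}$, truncated to $[\lambda^{-1},\lambda]$ and rounded towards 1 to a point of $\mathcal G$. Elsewhere, and where $p_k=q_k=0$, let $\phi^*=1$. Rounding changes $\phi^*$ and $1/\phi^*$ by at most $\lambda^2n^{-2}\le n^{-1}$. By (3.2), $(C_2)$ and (3.7), this function has

$$\Gamma(0)\le C\kappa H,\qquad\nu^+(0)\le C\lambda H.$$

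Let $c_j^*$ be the point of $\mathcal G$ nearest to the first $\mu_i$ in block $j$. If the block lies on one side of the jump, each $\mu_i-c_j^*$ is close to 0, and (3.8) gives $\Gamma(\mu_i-c_j^*)\le C\kappa H$.

At most one block straddles the jump. There $|\mu_i-c_j^*|\le2|d|$, so (3.6) with $\theta=1$ and $\delta\le4\lambda H$ gives $\Gamma(\mu_i-c_j^*)\le C\lambda^2H$. That block has weight $N^{-1}\le\lambda^{-16}$. Therefore $\bar\Gamma(\phi^*,\mathbf c^*)\le C\kappa H$.

By (3.10), $\bar\Gamma(\hat\phi_{h_*,e_*},\hat{\mathbf c})\le C\kappa H$ as well. At least one term in this average obeys the same bound. So there is a number $t^\circ$ such that

$$|t^\circ|\le4\lambda\quad\text{and}\quad\Gamma(t^\circ)\le C\kappa H\quad\text{for }\phi=\hat\phi_{h_*,e_*}.\tag{3.11}$$

**Step 4.** *Performance of the diagnostic.* Condition on the observations in $S_1$, which fixes every $\hat\phi_{h,e}$. Apply (3.9) with $J=m$ and $x=C\log n$ to all $h$, $e$, $j$ and $y\in\mathcal G\cap[-6\lambda,6\lambda]$. The Lipschitz bounds extend the result to all $|y|\le6\lambda$, at a cost of $C/n\le C/m$. Since $\lambda$ is large, with probability at least $1-n^{-4}$ we have simultaneously

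$$\Big|\bar a_j(y)-m^{-1}\sum\alpha(\mu_i+y)\Big|\le\lambda^{-2}m^{-1}\sum\nu(\mu_i+y)+\pi_h,\tag{3.12}$$

with sums over $i\in\mathcal J_j\cap S_2$, and the same for $\bar b_j$ and $\beta$.

Let $\mathcal E$ be the event on which (3.10) and (3.12) hold. It has probability at least $1-2n^{-4}$, and we work on it in the rest of this step and in Step 5.

**Step 4(i).** *The maximum is large.* Take $h=h_*$, $e=e_*$, $j$ such that $\tau\in\mathcal J_j$, and $c$ the point of $\mathcal G$ nearest to $t_\tau-t^\circ$. By $(C_1)$, $3\le j\le N-2$ and $|c|\le5\lambda$. For $|u|\le r$, (3.5) shows that $\mu_i+u-c$ is close to $t^\circ$ when $i\in\mathcal J_{j-1}$, and close to $t^\circ+d$ when $i\in\mathcal J_{j+1}$. By (3.7), (3.8), (3.11) and (3.12),

$$\max D\ge2H-\Gamma(t^\circ)-C\lambda^{-2}\nu^+(t^\circ)-CH/\lambda-5\pi_{h_*}\ge2H-C\kappa H>0.\tag{3.13}$$

**Step 4(ii).** *Large bandwidths are not selected.* Consider any $(h,e,c,j)$ with $r>2|d|$. By (3.5), the values $\mu_i$ in blocks $j-1$ and $j+1$ differ from one another by at most $r$. Let $\mu$ be one of them.

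Bound the first minimum in (2.3) by the average over $u=\mu_{i'}-\mu$, for $i'\in\mathcal J_{j+1}\cap S_2$. Bound the second by the average over $u=\mu_i-\mu$, for $i\in\mathcal J_{j-1}\cap S_2$. When (3.12) is applied, the two double averages involve the same arguments. Hence

$$D\le m^{-2}\sum_{i,i'}(\alpha+\beta+2\lambda^{-2}\nu)(\mu_i+\mu_{i'}-\mu-c)-\pi_h<0,$$

because $\alpha+\beta=-\nu$. In view of (3.13), the maximizer of $D$ has $r\le2|d|$.

**Step 4(iii).** *Properties of the maximizer.* From now on $(h,e,c,j)$ is the maximizer. Take any $i_0\in\mathcal W$ and put $t=t_{i_0}-c$. For $|l-j|\le2$, let $w_l$ be the proportion of indices in $\mathcal J_l\cap S_2$ that exceed $\tau$. By (3.5), (3.8) and (3.12),

$$|\bar a_l(-c)-(1-w_l)\alpha(t)-w_l\alpha(t+d)|\le C\lambda^{-2}\nu^+(t)+CH/\lambda+\pi_h,\tag{3.14}$$

and likewise for $\bar b_l$ and $\beta$.

Either $w_{j-1}=0$ or $w_{j+1}=1$, so $w=w_{j-1}+1-w_{j+1}$ lies in $[0,1]$. The sum of the approximations to $\bar a_{j-1}(-c)$ and $\bar b_{j+1}(-c)$ in (3.14) equals $(1-w)\{2H-\Gamma(t)\}-w\nu(t)$ in the first case. In the second case $\nu(t)$ is replaced by $\nu(t+d)$. Put $\nu^-=\min\{\nu(t),\nu(t+d)\}$. Taking $u=0$ in (2.3), we get

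$$D\le(1-w)\{2H-\Gamma(t)\}-w\nu^-+C\lambda^{-2}\nu^+(t)+CH/\lambda-\pi_h.$$

By (3.6), $\nu^+(t)\le3\nu^-+4\lambda H$. Averaging this with (3.7) gives

$$\nu^+(t)\le4(1-w)\Gamma(t)+3w\nu^-+32\lambda H.$$

Substituting and comparing with (3.13), we find that

$$2Hw+\tfrac12(1-w)\Gamma(t)+\pi_h\le C\kappa H.$$

Consequently

$$w\le\tfrac12,\qquad\Gamma(t)\le C\kappa H,\qquad\pi_h\le C\kappa H,\qquad\nu^+(t)\le C\lambda H.\tag{3.15}$$

The first bound shows that $\mathcal J_{j-1}$ contains an index not exceeding $\tau$, and that $\mathcal J_{j+1}$ contains one exceeding $\tau$. Hence $w_{j-2}=0$ and $w_{j+2}=1$, and $\mathcal W$ contains all integers within $\lambda m$ of $\tau$. The third bound gives $mH\ge1$. So $\mathcal W-\tau$ contains $[-\ell,\ell]$, where $\ell=\lceil\lambda/H\rceil$.

**Step 5.** *Normalization.* Apply (3.14) with $l=j\pm2$, and use (3.15). This gives

$$1-\alpha(t)\le A+CH/\lambda,\qquad1-\beta(t+d)\le B+CH/\lambda,\qquad A+B\le2-2H+C\kappa H\le2.$$

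Also $A,B\ge\lambda^{-1}$, so $(B/A)^{\pm1/2}\le(2\lambda)^{1/2}$. By Jensen's inequality, $1/\psi(y)\le(A/B)^{1/2}\{1-b_\phi(y-c)\}$. It follows that, for every $i_0\in\mathcal W$, both

$$\int\psi(t_{i_0}+y)\,P(dy)\qquad\text{and}\qquad\int\psi(t_{i_0}+y)^{-1}\,P_d(dy)$$

are at most

$$(AB)^{1/2}+C\lambda^{-1/2}H\le\rho+C\kappa H\le1-\tfrac23H.\tag{3.16}$$

**Step 6.** *Completion.* Put $Z_i=Y_{\tau+i}-t_{\tau+i}$ when $\tau+i\in\{1,\dots,n\}\setminus S$. For all other $i$, let $Z_i$ be a new independent variable with the distribution prescribed in Subsection 2.4. The sequence $(Z_i)$ then has the required law, and is independent of $\omega$ and of the observations in $S$. Construct $\xi$ from it.

Condition on $\omega$ and on those observations, and suppose that $\mathcal E$ holds. We apply Lemma 3.1 with $\mathcal V=\mathcal W-\tau$ and $S'=S-\tau$. For $i\in S'$ take $\varphi_i=1$ and $\rho_i=1$. Otherwise take $\varphi_i=\psi(t_{\tau+i}+\cdot)$ and $\rho_i=\rho+C\kappa H$. The hypotheses hold by (3.16) and because $\lambda\ge8$.

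Since $L_{\tau+k}/L_\tau=W_k^2$, we have $\hat\tau-\tau=\zeta$. The first assertion of the lemma now proves (a).

For (b), note that $e^{-\ell H}\le e^{-\lambda}\le\kappa$ and that

$$\Delta\le C\kappa+H\sum_{i\in S'}e^{-H|i|/4}.$$

The last term depends only on $\omega$. Its expectation is at most $C/\lambda$, because each integer belongs to $S'$ with probability $2/\lambda$. We may assume $c_0\le1$, so the lemma and Jensen's inequality give

$$H^2E\{(\hat\tau-\tau-\xi)^2I(\mathcal E)\}\le C\kappa^{c_0}.$$

Since $|\hat\tau-\tau|\le n$ and $\xi$ is independent of $\mathcal E$, the complement of $\mathcal E$ contributes at most $Cn^{-2}\le C\kappa$. This proves the first inequality in (b). The second follows from the Cauchy–Schwarz inequality and $H^2R\le C$, after halving $c_0$. ∎

### 3.3 *Proof of Theorem* 2.2

Constants may now depend on $P$ and on the design. Take $\lambda\ge|d|$, and let $h=h_*$ be the largest power of 2 not exceeding $|d|/\lambda$. By (2.6), $nh_*H\ge\lambda^{22}\log n$, so $h_*$ is a bandwidth. Fix $\eta\in(0,1)$. Steps (i) and (ii) show that the rest of $(C_2)$ holds for all $\lambda$ above a bound that does not depend on $n$.

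**Step (i).** *Fixed jump.* Clearly $\Omega(d)\le1\le\lambda H$ for large $\lambda$. Truncate $(q/p)^{1/2}$ to $[M^{-1},M]$, with $M$ large, and approximate the result in $L^1(P+P_d)$ by a continuous function. By (3.2), this yields a continuous $\phi$, with values in $[M^{-1},M]$ and equal to 1 outside a compact set, such that

$$\int(1-\phi)\,dP+\int(1-\phi^{-1})\,dP_d\ge(2-\eta)H.$$

For large $\lambda$, the integers $k$ with $\phi(kh)\neq1$ form an admissible set $\mathcal K$. By (3.2) again,

$$2H_h\ge\sum_k[\,p_k\{1-\phi(kh)\}+q_k\{1-\phi(kh)^{-1}\}\,].$$

By uniform continuity, the right-hand side converges to the left-hand side of the previous display as $h\to0$. Hence $H_h\ge(1-\eta)H$ for large $\lambda$.

**Step (ii).** *Small jumps.* By (2.5),

$$\Omega(d)\le A_0H,\qquad\Omega(2h)\le A_0(2/\lambda)^\gamma H.$$

The function $H(\cdot)$ is continuous and positive on $[1,2]$. So (3.1), with $k=\lceil1/|d|\rceil$, gives $H\ge d^2/C$.

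Put $s=f^{1/2}$ and $s_d=s(\cdot-d)$. Let $\bar p$ and $\bar q$ equal $p_k/h$ and $q_k/h$ on $I_k$. For $y\in I_k$, the number $\bar p(y)$ is the average of $f$ against a probability density that is bounded by $h^{-1}$ and supported in $[y-2h,y+2h]$. The map $x\mapsto\{x^{1/2}-s(y)\}^2$ is convex, so

$$\{\bar p(y)^{1/2}-s(y)\}^2\le h^{-1}\int_{-2h}^{2h}\{s(y+u)-s(y)\}^2\,du.$$

Integrating over $y$, and arguing in the same way for $\bar q$, we obtain

$$\max\big(\|\bar p^{1/2}-s\|_2^2,\ \|\bar q^{1/2}-s_d\|_2^2\big)\le8\Omega(2h)\le C\lambda^{-\gamma}H.\tag{3.17}$$

We next choose the cells. Let $T'\ge T+3$. Let $E$ be the union of the cells that either meet $[-T',T']$, or contain a point $y$ of a monotone tail with $|y|>T'$ and $|s(y)-s_d(y)|>|d|$. Consider the right tail; the left is treated in the same way.

If $s$ has a square-integrable derivative there, then

$$\int_{T'}^\infty(s-s_d)^2\le d^2\int_{T'-1}^\infty(s')^2.$$

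If instead $s$ is monotone there, it decreases to zero, and

$$\int_{(T',\infty)\setminus E}(s-s_d)^2\le|d|\int_{T'}^\infty|s-s_d|\le d^2s(T'-1).$$

In this case every point $y$ of a cell selected by the second rule satisfies $s(y-2|d|)-s(y+2|d|)>|d|$. The integral of this nonnegative difference over $[T'-1,\infty)$ is at most $4|d|s(T'-3)$. So these cells have total length at most $4s(T'-3)$. They lie to the left of $T+2+d^{-2}$, because $f(y-2)>d^2$ on them and $(x-T)f(x)\le1$ for $x\ge T$.

Since $H\ge d^2/C$, we can choose $T'$, depending only on $P$ and $\eta$, so that $\int_{E^c}(s-s_d)^2\le\eta H$. Then $E$ has length at most $C_\eta$ and lies in $[-C_\eta d^{-2},C_\eta d^{-2}]$. As $h$ and $|d|$ are at least $n^{-1}$, its cells form an admissible set $\mathcal K$ once $\lambda$ is large. By (3.17) and the triangle inequality in $L^2(E)$,

$$(2H_h)^{1/2}\ge\{(2-\eta)H\}^{1/2}-C\lambda^{-\gamma/2}H^{1/2}.$$

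Thus $H_h\ge(1-\eta)H$ for large $\lambda$, uniformly in $d$.

**Step (iii).** *The design.* For regular design, $(C_1)$ holds for large $\lambda$ and $n$. Suppose that the design density is at least $f_0>0$. Divide $[0,1]$ into equal intervals whose length is between 16 and 32 times $(f_0n)^{-1}\log n$. By Chernoff's inequality, with probability at least $1-n^{-1}$ each of them contains at least $\log n$ design points. In that event $X_j-X_i\le C(j-i+\log n)/n$ for all $i<j$. Also $\tau/n$ converges in probability to a limit in $(0,1)$. So for large $\lambda$, $(C_1)$ holds with probability tending to 1.

We may now apply Theorem 2.1 conditionally on the design. If $\lambda\to\infty$ then $\eta$ can be taken arbitrarily small, and part (b) gives the assertion about mean squared error.

Part (a) gives $\hat\tau-\tau=O_p(H^{-1})$. By (2.6), $nH\to\infty$. For $z\ge1$, consider the two intervals of length $z/(nH)$ on either side of $x_0$. By Chebyshev's inequality, each contains at least $f_0z/(2H)$ design points with probability at least $1-C/z$. For regular design the corresponding count is deterministic. Letting $z$ be large shows that $\hat x_0-x_0=O_p\{(nH)^{-1}\}$. ∎

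### 3.4 *Proof of Theorem* 2.3

We use Le Cam's inequality: the two error probabilities of any test between $Q$ and $Q'$ sum to at least $\frac12\{1-\mathcal H(Q,Q')\}^2$.

**Step (i).** *Part* (a). Lemma 3.1 gives $H^2R\le C$, so we may assume that $KH\ge1$. The average risk is minimized by the posterior mean under the uniform prior on $\mathcal T$. When the true index is $\tau$, the error of this estimator is $\zeta$, with $\varphi_i=(q/p)^{1/2}$, $\mathcal V=\mathcal T-\tau$ and $\Delta=0$.

Take $\ell=\lceil(K/H)^{1/2}\rceil$. For all but a proportion $4(KH)^{-1/2}$ of the indices $\tau$, the set $\mathcal V$ contains $[-\ell,\ell]$. For those indices the lemma gives

$$H^2|E\zeta^2-R|\le C\exp\{-c_0(KH)^{1/2}\}.$$

Averaging proves the first inequality.

Let $k=\lceil1/H\rceil$. The laws of the data under $\tau$ and $\tau+k$ have affinity $\rho^k$. So every estimator has mean squared error at least $k^2\rho^{2k}/16$ at one of these two indices. Apply this to the posterior mean over a window that extends $\ell$ beyond both, and let $\ell$ and $n$ tend to infinity. By the lemma, both mean squared errors converge to $R$. This gives the lower bound on $H^2R$.

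**Step (ii).** *Parts* (b) *and* (c). For $z\in[\frac14,\frac34]$ define

$$g^z(x)=\operatorname{sgn}(d)\,\{|d|-(x-z)\}_+\,I(x>z).$$

This curve belongs to $\mathcal M(d)$ with $x_0=z$. It is bounded by $|d|$ and vanishes outside $(z,z+|d|)$.

The curves $g^{1/4}$ and $g^{3/4}$ differ at no more than $2(n|d|+1)$ design points, and at each of them by at most $|d|$. The affinity of the two laws is therefore at least $\{1-\Omega(d)\}^{2n|d|+2}$, and (b) follows.

For (c), choose $J=\lfloor1/(8|d|)\rfloor$ values of $z$ in $[\frac14,\frac38]$, spaced $|d|$ apart. Under the curve $g\equiv0$, the corresponding likelihood ratios are independent and have mean 1. Their second moments are at most $\exp(n|d|^3+d^2)\le Cn^{1/4}$. Since $J\ge c_0(n/\log n)^{1/3}$ for large $n$, their average converges to 1 in mean square.

So the uniform mixture of these $J$ laws approaches, in total variation, the law for $g\equiv0$. The same is true of a mixture over $[\frac58,\frac34]$. The two mixtures are thus asymptotically indistinguishable, although their jump points are at least $\frac14$ apart. This proves (c). ∎
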